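# Routing and Scheduling for Power Proportionality in Undirected Networks With Speed Scaling and Sleep

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study power minimization in an undirected network whose links both scale their speed and sleep. Link $e$ consumes $\sigma_e+\mu_e y^\alpha$ in a time slot in which it carries $y>0$ units of data, and nothing otherwise. Traffic is divisible, arrives at constant rates, and can be buffered at nodes. By sending in batches, an isolated link can follow the convex envelope $h_e$ of its speed–power curve. We show that all links can do so together, without a long wait at every hop. Given any routing with loads $x_e$ on paths of at most $D$ links, a randomized polynomial-time algorithm reroutes and schedules the traffic so that link $e$ consumes at most $(1+\varepsilon)h_e(x_e)+\varepsilon\sigma_e/D$. The end-to-end delay is $\nu D(\varepsilon^{-1}\log N)^{O(\log\log N)}$. Here $N$ is the instance size and $\nu$ is the ratio of the largest to the smallest energy-optimal link speed, so $\nu=1$ if $\sigma_e/\mu_e$ is the same on all links. The proof rests on a theorem that packs any undirected multicommodity flow into bundles with few transfers, losing a factor $1+\varepsilon$ and a subpolynomial additive term on each link. For identical links and $\varepsilon=1/\log N$, the delay bound is nearly tight: on some instances, every schedule meeting the power guarantee has delay $D(\log N)^{\Omega(\log\log N/\log\log\log N)}$.**

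***Index Terms*—Delay, multicommodity flow, power saving, routing, speed scaling.**

## I. Introduction

A network is power proportional if it pays for the traffic it carries rather than for being switched on. Andrews, Fernández Anta, Zhang, and Zhao [1] asked how far routing can advance this goal when a link running at speed $s>0$ consumes $\sigma_e+\mu_es^\alpha$. The startup cost $\sigma_e$ is the main obstacle. They replace the curve by a convex function $h_e$ and round an optimal fractional routing, which for unit demands loses a factor $O(1+\max_e(\sigma_e/\mu_e)^{1/\alpha})$. They also state a polylogarithmic hardness bound.

The function $h_e$ has a physical meaning. A lightly loaded link can sleep while data accumulates and then transmit at its most efficient speed. Its average power is then $h_e$ of its load. The convex program of [1] thus describes what speed scaling and powering down could achieve together.

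The difficulty is delay. If a link can afford to wake only once every $D$ slots, a path of $D$ such links may take $D^2$ slots. Forming batches at the source avoids the repeated waits, but a small demand may need far longer than $D$ slots to fill a batch. Batches must therefore mix many demands. These demands have different endpoints, so a batch that is full on one link falls apart on the next.

We show that, in every undirected network, a small change in the link loads is enough to keep batches together over long distances. When the links share their most efficient speed, the delay falls from $D^2$ to $D\cdot N^{o(1)}$, at a cost of a factor $1+\varepsilon$ in power. This identifies the optimal tradeoff between power and delay in such networks. Up to these two factors, tolerating delay $D$ amounts to static routing with the curves $h_e$ and the startup costs $\sigma_e/D$.

### A. Previous Work

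For static speeds and no startup cost, Makarychev and Sviridenko [3] gave a constant approximation for arbitrary demands. With startup costs, Emek *et al.* [4] extended the guarantee of [1] to general requests. Polylogarithmic approximations are known in undirected networks when $\sigma_e/\mu_e$ is uniform [5], [6]. For the related buy-at-bulk problem, Gholami and Hajiaghayi [7] recently obtained a logarithmic ratio. These results compare against the best static solution, which can itself be far above the convex envelope.

Nedevschi *et al.* [8] proposed shaping traffic into bursts so that network elements can sleep, and evaluated the idea empirically. The closest theoretical work is the companion paper [2] of [1], where an element is either asleep or at full rate. It gives near-optimal schedules on a line and logarithmic approximations for both power and delay in general topologies. Our model differs from theirs, and our aim is to lose only $1+\varepsilon$ in power. Making waiting time and path length add rather than multiply is a classical goal in packet scheduling [9], [10], and we use the random delays of [9].

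Our bundles travel on an overlay of paths, as in virtual path layouts [11]. The overlay adapts the hierarchy behind near-additive spanners and hopsets [12]–[14], including the analysis by first and last unsuccessful segment. Those constructions do not control the traffic on a link. Flow emulators and shortcuts [15], [16] do, and they serve all demands at once, but they lose a superconstant factor in congestion. We treat one given flow, and need a factor $1+\varepsilon$ even after the traffic on each overlay path is rounded up to whole bundles. Joining clusters by expanders appears in [5], and opening the paths of randomly sampled demands is the "hallucination" technique of [6].

Our lower bound starts from the recursive graphs of Abboud, Bodwin, and Pettie [17]. Their layers could simply be woken in order, so we add a twist that rules out such an order.

## II. Model and Results

We are given an undirected network and a set of demands. Time is slotted. At the start of every slot, demand $i$ injects $d_i$ units of divisible data at its source. Data may wait at nodes, whose buffers are unlimited, and crosses at most one link per slot. If link $e$ carries a total of $y$ units in a slot, it consumes

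$$f_e(y)=\begin{cases}0,&y=0\\ \sigma_e+\mu_ey^\alpha,&y>0,\end{cases}$$

where $\sigma_e,\mu_e>0$. The exponent $\alpha>1$ is fixed, and hidden constants may depend on it. There is no separate charge for waking.

The *power* of a schedule is the limit superior of its average energy per slot. It has *delay* $D$ if all data is delivered within $D$ slots, counting the slot of injection. Let $\mathrm{Opt}(D)$ be the infimum of the power of such schedules. We consider only integers $D$ for which they exist.

The energy per unit of data is smallest at the speed $s_e=(\sigma_e/((\alpha-1)\mu_e))^{1/\alpha}$, where it equals $\beta_e=f_e(s_e)/s_e$. Let $\nu=s_{\max}/s_{\min}$. The convex envelope of $f_e$ is

$$h_e(x)=\begin{cases}\beta_ex,&x\le s_e\\ f_e(x),&x>s_e.\end{cases}$$

When $s_e\ge1$, this is the function used in [1]. Note that $h_e(x)/x$ is nondecreasing and $h_e(x)/x^\alpha$ is nonincreasing.

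A *$D$-routing* divides each demand among simple paths of at most $D$ links, and we write $x_e$ for its loads. Minimizing over $D$-routings, define

$$\mathrm{Env}(D)=\min\sum_eh_e(x_e),\qquad \mathrm{Stat}(D)=\min\sum_{e:x_e>0}\Big(h_e(x_e)+\frac{\sigma_e}{D}\Big).$$

Throughout, $N$ bounds the total number of nodes, links, demands, and input paths. Logarithms are to base 2, and $0<\varepsilon\le1/2$. The letter $R$ denotes a quantity of the form

$$R=(\varepsilon^{-1}\log N)^{O(\log\log N)}.$$

Our algorithms run in polynomial time and succeed with high probability.

*Theorem 1:* Given a $D$-routing with loads $x_e$, we can compute a periodic schedule of delay $R\nu D$ in which every link $e$ has power at most

$$(1+\varepsilon)h_e(x_e)+\varepsilon\sigma_e/D.$$

Links with $x_e=0$ stay asleep. Each input path is replaced by a single walk, so a demand that was not split remains unsplit.

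*Corollary 2:*

1. We have $\mathrm{Env}(D)\le\mathrm{Opt}(D)$, and we can compute a schedule of delay $R\nu D$ and power at most $(1+\varepsilon)\mathrm{Env}(D)+\varepsilon\sum_e\sigma_e/D$. If $\sum_e\sigma_e/D\le\mathrm{Env}(D)$, this power is at most $(1+2\varepsilon)\mathrm{Opt}(D)$.
2. For every $D$, we have $\mathrm{Opt}(R\nu D)\le(1+\varepsilon)\mathrm{Stat}(D)$. Conversely, $\mathrm{Stat}(D')\le(1+\varepsilon)\mathrm{Opt}(D)$ for some $D'=O(D/\varepsilon^2)$.

Both statements are proved in Section IV. They follow from a theorem about flows, proved in Section III. A *tunnel* is a designated simple path, and a *route* is a walk formed by concatenating tunnels.

*Theorem 3 (Bundling):* Suppose we are given simple paths of at most $H$ links in an undirected network, with nonnegative volumes that induce loads $x_e$. We can compute directed tunnels, and replace each path by one route with the same ends and at most $R$ tunnels, such that

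$$\sum_{Q\ni e}\lceil v(Q)\rceil\le(1+\varepsilon)x_e+R\qquad\text{for every link }e.$$

Here $v(Q)$ is the volume sent through tunnel $Q$, counted with multiplicity. Each tunnel has at most $RH$ links, all with $x_e>0$.

Section V shows that the factor $R$ in Theorem 1 cannot be made polynomial in $\varepsilon^{-1}\log N$.

*Theorem 4:* For all large $N$, there is an instance of size at most $N$ with identical links and unit demands, and a $D$ with $\sum_e\sigma_e/D\le\mathrm{Env}(D)$, for which the following holds. Every schedule of power at most $(1+2/\log N)\mathrm{Env}(D)$ has delay at least

$$D\,(\log N)^{\Omega(\log\log N/\log\log\log N)}.$$

## III. Bundling a Multicommodity Flow

### A. Preliminaries

Let $\Lambda=C\log N$ for a large constant $C$. We use four standard facts.

- **(F1)** If $Y$ is a sum of independent terms in $[0,b]$ and $0<\delta\le1$, then $|Y-E[Y]|\le\delta E[Y]+b\Lambda/(16\delta)$ with probability at least $1-N^{-20}$. This follows from Bernstein's inequality.
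- **(F2)** One can compute connected induced subgraphs of radius $O(H\log N)$ such that every ball of radius $H$ lies in one of them and every node lies in $O(\log N)$ of them [18].
- **(F3)** A tree with $O(N^2)$ nodes has a family of paths such that each edge is in at most $\Lambda$ of them and each tree path is a concatenation of at most $\Lambda^2$ of them. Take the light edges and the dyadic segments of the heavy paths in a heavy path decomposition.
- **(F4)** There is an integer $t=O(\log^3N)$ such that the edges of a multigraph with at most $N^2$ edges can be efficiently partitioned into *parts* with two properties. Each vertex is in at most $\Lambda$ parts. In each part, the $t$-step lazy random walk from any vertex ends at every vertex with at least half its stationary probability.

To obtain (F4), split along sparse cuts found by Cheeger's inequality until each component has spectral gap $\Omega(1/\log^2N)$. This removes at most half the edges [19], and we repeat on the removed edges.

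Set

$$k=\lceil\log\log N\rceil+2,\quad L=\lceil42tk/\varepsilon\rceil,\quad M=L^k,\quad \rho=66kL\Lambda^3(2L)^k.$$

The value of $R$ will be a fixed power of $\rho$. Making every link a tunnel proves Theorem 3 with $N$ in place of $R$, so we may assume $\rho\le N$.

It suffices to find routes of at most $\rho$ tunnels such that, for some $\rho'=\rho^{O(1)}$, every link $e$ has

$$\text{load}\le(1+O(\varepsilon))x_e+\rho',\qquad \text{number of tunnels}\le\rho'(x_e+1).\tag{1}$$

Indeed, apply (1) to the volumes multiplied by $\varepsilon/\rho'$. In the original units, link $e$ then has load at most $(1+O(\varepsilon))x_e+\rho'^2/\varepsilon$ and lies in at most $\varepsilon x_e+\rho'$ tunnels. Adding these bounds and rescaling $\varepsilon$ gives the theorem.

In proving (1), we may use tunnels in both directions, which only doubles their number. We delete the links with $x_e=0$. Each path of volume more than 1 becomes its own tunnel, so we may assume all volumes are at most 1. We assign each path to a subgraph from (F2) that contains it and treat the subgraphs separately, which multiplies $\rho'$ by $O(\log N)$. Thus we may assume that the network has a spanning tree of depth $O(H\log N)$.

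Next, subdivide every link into $M$ *pieces*. Extend the tree by all but one piece of each nontree link, and make the paths of (F3) tunnels. All further tunnels will be subpaths of input paths. It is enough to prove the first bound in (1) for the *average* load on the pieces of $e$, and the second for each piece. At the end, we keep the least loaded piece of each link, contract the others, and remove any cycles from the tunnels.

A *transport* from a distribution $\pi$ on nodes to a distribution $\pi'$ is a random route whose first and last nodes have laws $\pi$ and $\pi'$. Its *length* is its expected length, and its *load* on a piece is its expected number of traversals. Transports can be reversed and mixed. A transport to $\pi'$ can be followed by one from $\pi'$, by drawing the second route conditioned on starting where the first ends. Lengths and loads then add.

For computation, we store only the distribution of the $j$th tunnel of the route for each $j$, padding with empty tunnels. This is a layered flow of polynomial size, and sampling from it preserves lengths, loads, and endpoint laws.

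### B. Paths of Similar Length

We first preserve length almost exactly, while allowing large congestion and rejecting some paths.

*Lemma 5:* Let the pieces have nonnegative lengths $\ell$, with total $\ell(E)$, and let $\Delta>0$. Consider at most $N$ paths with volumes at most 1 and total volume $V$. Suppose each path has length at most $\Delta$ and uses only pieces of length at most $\Delta/M$. Suppose the volume through link $e$ is at most $c_e$, where $c_e\ge\lambda\ge\rho$.

Then we can reject paths of total volume at most

$$\rho\,\big(\ell(E)/\Delta+V/\lambda+1\big)$$

and give every other path $P$ a transport between its ends, with at most $\rho$ tunnels per route and length at most $\ell(P)+\varepsilon\Delta$. On each piece of $e$, both the volume-weighted load and the number of tunnels are at most $\rho c_e$.

The idea is to connect the ends of path segments to *hubs*, which are labeled distributions on nodes. If many segments join the same two hubs, a sample of them can carry the rest. Otherwise, a busy hub has many different neighbors, and the hubs can be merged into far fewer.

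*Proof:* Let $r_i=2L^i\Delta/M$. Cut each path into $M$ consecutive subpaths, possibly empty, of length at most $r_0$. These are the level-0 *blocks*. A level-$i$ block consists of $L$ consecutive level-$(i-1)$ blocks, its *children*, and has length at most $r_i$. Every block has the volume of its path.

For $i=0,\ldots,k$, we construct $n_i$ hubs of level $i$. Each level-$i$ block $b$ of a surviving path will be of one of two kinds.

- A *closed* block has a transport from its first node to its last, of length at most $\ell(b)+21t\,i\,r_{i-1}$.
- An *open* block has an *entry* transport from its first node to a level-$i$ hub, and an *exit* transport from its last node to a level-$i$ hub. Each has length at most $5tr_i$.

We also maintain three invariants.

- (a) Each route in these transports has at most $\Lambda^2(2L)^i$ tunnels.
- (b) Their total volume-weighted load on a piece of $e$ is at most $4L^ic_e$.
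- (c) We have $n_i\le n_0/a_i$, where $a_0=1$ and $a_i=2a_{i-1}^2$.

*Level 0.* All blocks are open. List their ends in order of first appearance on an Euler tour of the tree, and group them greedily. A group stops when its volume reaches $\lambda$, or when the next end is more than $r_0$ along the tour from the group's first end. The node of that first end is the group's hub, and the transports follow the tree.

Each group has volume at most $2\lambda$, and each tree piece lies in the tour intervals of at most two groups. Hence (a)–(c) hold, and

$$n_0\le M\ell(E)/\Delta+2MV/\lambda+1,\qquad n_0\le2N^2.\tag{2}$$

*Level $i\ge1$: bridges.* If all children of $b$ are closed, concatenate their transports and close $b$. Otherwise, let $A$ be the entry hub of the first open child and $B$ the exit hub of the last open child. We define four objects.

- The *head* of $b$ goes from its first node to $A$. It follows the initial closed children and then the entry transport.
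- The *tail* goes from its last node to $B$ in the symmetric way.
- The *core* is the subpath from the start of the first open child to the end of the last open child.
- The *bridge* goes from $A$ to $B$. It follows the reversed entry transport, the core, and the exit transport.

If $A=B$, close $b$ using its head and reversed tail. Sample every remaining block independently with probability equal to its volume, and make the core of each sampled block a tunnel. The sampled bridges are now transports.

Classify these remaining blocks by the triple $(A,B,\lfloor\ell(\text{core})/r_{i-1}\rfloor)$. A class is *heavy* if its volume is at least $\Lambda$, and *light* otherwise. The sampled bridges of light classes form a multigraph $X$ on the hubs of level $i-1$. Let $w_A$ be the total volume of the heads and tails from light classes that end at $A$. This is the expected degree of $A$ in $X$. By (F1) with $\delta=1/4$, all of the following hold with high probability.

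1. The number of samples in a heavy class is at least half its volume.
2. A light class has at most $2\Lambda$ samples. Hence $X$ has edge multiplicity at most $8L\Lambda$.
3. For every hub $A$, we have $w_A\le2\deg_X(A)+\Lambda$.
4. A piece of $e$ is in at most $2c_e$ new tunnels. The sampled bridges, each with weight 1, place load at most $8L^{i-1}c_e$ on it.

For the last bound, the expectation is at most $(4L^{i-1}+1)c_e$ by (b), and each term is at most $\rho/\Lambda$ by (a).

*Heavy classes.* Close a block of a heavy class using its head, a uniformly random sampled bridge of its class, and its reversed tail. Each sampled bridge receives volume at most 2.

The closed children contribute excess length at most $21t(i-1)r_{i-1}$. Four entry or exit transports contribute at most $20tr_{i-1}$, and exchanging cores contributes at most $r_{i-1}$. This proves the length bound, which also covers the two earlier ways of closing a block.

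*Light classes.* Apply (F4) to $X$, and retain the parts with at least $2\Lambda a_{i-1}$ vertices. Each retained part $Y$ defines a level-$i$ hub, namely the mixture of its vertices with weights proportional to their degrees in $Y$. There are at most $\Lambda n_{i-1}/(2\Lambda a_{i-1})\le n_0/a_i$ such hubs, which proves (c).

For a vertex $A$ of $Y$, consider the $t$-step lazy walk from $A$. Reweight its trajectories according to their endpoints so that the endpoint is exactly stationary. By (F4), no probability grows by more than a factor 2. Replacing each move by the corresponding bridge gives a transport from $A$ to the hub of $Y$.

Assign the heads and tails that end at $A$ to the retained parts containing $A$. Fill one part $Y$ at a time, moving on once it holds volume at least $2\deg_Y(A)$. It then holds at most $3\deg_Y(A)$. Extend each assigned head or tail by the transport just described. These are the new entry and exit transports. Reject every path with an unassigned head or tail. Its sampled bridges remain available to other paths.

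By item 3, the unassigned volume at $A$ is at most $\Lambda$ plus twice the degree of $A$ in the discarded parts. By item 2 and (c), the volume rejected at this level is therefore at most

$$\Lambda n_{i-1}+2(\Lambda n_{i-1})(2\Lambda a_{i-1})(8L\Lambda)\le33L\Lambda^3n_0.\tag{3}$$

*The invariants.* A head or tail has length at most $3r_i$, and a bridge has length at most $2r_i$. Each new entry or exit transport thus has length at most $(3+2t)r_i\le5tr_i$.

If routes of the previous level have at most $q$ tunnels, the new ones have at most $(L+1)q+t(2q+1)\le2Lq$. This proves (a).

For (b), start the lazy walk in $Y$ with mass $3\deg_Y(A)$ at each $A$. This measure is stationary, so each edge is crossed by mass 3 per step. After reweighting, each sampled bridge receives volume at most $6t$. Outside the bridges, each child's transports are used at most once. By item 4, the new load is at most $4L^{i-1}(1+12t)c_e\le4L^ic_e$.

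*Termination.* Since $a_k=2^{2^k-1}>2N^2$, there is no hub of level $k$. Every surviving path is therefore a closed block, with excess length at most $21tkr_{k-1}=42tk\Delta/L\le\varepsilon\Delta$. A piece of $e$ lies in at most $2kc_e+\Lambda$ tunnels. Summing (3) over the levels and using (2) bounds the rejected volume. ■

If we ignore length, no path has to be rejected.

*Corollary 6:* Given at most $N$ paths with volumes at most 1 and loads $x'_e$, we can give all of them transports with at most $\rho$ tunnels per route. On each piece of $e$, the load and the number of tunnels are at most $\rho^2(x'_e+5\rho)$.

*Proof:* Apply Lemma 5 with $\ell=0$, $\Delta=1$, $\lambda=4\rho$, and $c_e=x'_e+\lambda$. It rejects volume at most $V/4+\rho$. Repeat on the rejected paths. After $\lceil\log N\rceil$ rounds, volume at most $2\rho$ remains, and we send it along the tree. ■

### C. Preserving the Load on Every Link

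We now turn the guarantee on length into a guarantee for every link, using multiplicative weights [20].

*Proof of Theorem 3:* Set $S=\rho^2/\varepsilon$, $\lambda=\rho^4/\varepsilon^2$, and $c_e=x_e+\lambda$. Consider any link lengths $\ell_e$ with $\sum_ec_e\ell_e=1$, and divide each length equally among the pieces of its link. Then $\ell(E)\le1/\lambda$.

Assign each path to the smallest $\Delta\in\{2^{-j}/\lambda:0\le j\le\lceil\log N\rceil\}$ that is at least its length. Its pieces have length at most $\Delta/M$. If $V_\Delta$ is the volume assigned to $\Delta$, then $\sum_\Delta\Delta V_\Delta\le2+1/\lambda\le3$.

Apply Lemma 5 to each group. The volume-weighted length of the rejected paths is at most

$$\sum_\Delta\rho\big(\ell(E)+\Delta V_\Delta/\lambda+\Delta\big)\le\rho(\Lambda+5)/\lambda\le\varepsilon/S.$$

Let $y_e$ be the average load of the resulting transports on the pieces of $e$, plus $S$ times the volume of the rejected paths through $e$. We have

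$$\sum_e\ell_ey_e\le1+4\varepsilon,\qquad 0\le y_e\le2Sc_e.\tag{4}$$

Repeat this construction for $W=\lceil2S\varepsilon^{-2}\ln N\rceil$ rounds. Start with weights $w_e=1$. In each round, take $c_e\ell_e$ proportional to $w_e$, and then multiply $w_e$ by $1+\varepsilon y_e/(2Sc_e)$.

By (4), the total weight grows by a factor at most $\exp(\varepsilon(1+4\varepsilon)/(2S))$ per round. If $\bar y_e$ is the average of $y_e$ over the rounds, the final $w_e$ is at least $(1+\varepsilon)^{W\bar y_e/(2Sc_e)}$. Hence

$$\frac{\bar y_e}{c_e}\le\frac{\varepsilon(1+4\varepsilon)+\varepsilon^2}{\ln(1+\varepsilon)}=1+O(\varepsilon).$$

Give each round a $1/W$ share of every path's volume. The rejected shares, merged for each path, have loads $x'_e\le\bar y_e/S=O(c_e/S)$. Corollary 6 carries them with additional load $O(\varepsilon c_e)$. Every path now has a transport between its ends, and the average load on the pieces of $e$ is at most $(1+O(\varepsilon))c_e$. Each piece lies in $O(W\Lambda\rho c_e)$ tunnels.

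Finally, draw one route for each path independently, as in [21]. A path contributes at most $\rho$ to the average load of a link, and $c_e\ge\rho\Lambda/\varepsilon^2$. By (F1), the load bound persists with high probability. This proves (1). ■

## IV. Schedules for Polynomial Functions With Startup Cost

### A. From Bundles to a Schedule

*Proof of Theorem 1:* Let $H=\min\{D,N\}$, and let the integer $R_0\le N$ be the bound from Theorem 3. A *bundle* has size $B=s_{\max}/\varepsilon$. A *step* consists of

$$\theta=\lceil D/H\rceil\,\big\lceil B\Lambda/(\varepsilon^2s_{\min})\big\rceil$$

slots. A *frame* consists of $Z=R_0H$ steps, or $T=Z\theta$ slots.

Apply Theorem 3, giving a path of rate $d$ the volume $dT/B$. Tunnel $Q$ dispatches $\lceil v(Q)\rceil$ bundles in every frame, padded to size $B$. Each bundle has a fixed starting step within the frame, chosen independently and uniformly, and advances one link per step. To keep the running time polynomial, whole groups of $Z$ bundles of one tunnel can instead be spread evenly over the steps.

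A tunnel has at most $Z$ links, so a bundle arrives by the end of the frame after the one in which it leaves. Data injected in frame $j$ enters the $a$th tunnel of its route in frame $j+2a-1$. The delay is at most

$$(2R_0+1)T=O(R_0^2\Lambda\varepsilon^{-3}\nu D).$$

It remains to bound the power. The average amount $z_e$ that link $e$ carries per slot, including padding, satisfies

$$z_e\le(1+\varepsilon)x_e+R_0B/T\le(1+\varepsilon)x_e+\varepsilon^2s_e/D.\tag{5}$$

Suppose $e$ must carry $u\theta$ units in some step. If $u\ge s_e$, it runs at speed $u$ throughout the step. Otherwise it is active for $\lceil u\theta/s_e\rceil$ slots at speed at most $s_e$. Since $u\theta$ is either zero or at least $s_e/\varepsilon$, the energy is at most $(1+\varepsilon)\theta h_e(u)$ in both cases.

By (F1), with high probability every link and every step satisfy

$$u\le(1+\varepsilon)z_e+\frac{B\Lambda}{\varepsilon\theta}\le(1+2\varepsilon)\max\{z_e,s_e\}.$$

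The function $h_e(x)/x$ is nondecreasing, constant up to $s_e$, and grows no faster than $x^{\alpha-1}$. Therefore $h_e(u)\le(1+2\varepsilon)^{\alpha-1}u\,h_e(z_e)/z_e$. Averaging over the steps, the power of $e$ is at most $(1+2\varepsilon)^\alpha h_e(z_e)$.

If $x_e\le s_e/3$, then (5) gives $z_e\le s_e$, and so $h_e(z_e)\le(1+\varepsilon)h_e(x_e)+O(\varepsilon^2\sigma_e/D)$. Otherwise $z_e\le(1+O(\varepsilon))x_e$, and so $h_e(z_e)\le(1+O(\varepsilon))h_e(x_e)$. Rescaling $\varepsilon$ completes the proof. ■

### B. Comparison With the Optimal Schedule

*Proof of Corollary 2:* Take a schedule of delay $D$ and power less than $P$. For every $n$, some window of $n+D$ slots uses energy at most $(n+D)P$. After loops are erased, the data injected in the first $n$ slots of this window defines a $D$-routing $x$. Link $e$ carries at least $nx_e$ in the window. Jensen's inequality and the startup costs give, respectively,

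$$\sum_eh_e(x_e)\le(1+D/n)^\alpha P,\qquad\sum_{e:x_e>0}\sigma_e\le(n+D)P.$$

Letting $n\to\infty$ shows that $\mathrm{Env}(D)\le\mathrm{Opt}(D)$. Taking $n=\lceil D/\varepsilon\rceil$ and $D'=\lceil(n+D)/\varepsilon\rceil$ shows that $\mathrm{Stat}(D')\le(1+O(\varepsilon))\mathrm{Opt}(D)$.

Computing $\mathrm{Env}(D)$ is a convex flow problem in a layered network of depth $\min\{D,N\}$. We solve it within a factor $1+\varepsilon$, decompose the solution into polynomially many paths, and apply Theorem 1. This gives part 1. Applying Theorem 1 to a routing that attains $\mathrm{Stat}(D)$ gives the remaining inequality of part 2. In each case we rescale $\varepsilon$. ■

## V. A Lower Bound on the Delay

We construct a network recursively. An energy-efficient schedule must keep almost all data on prescribed paths. Each level of the recursion then multiplies the number of times that the innermost links must wake.

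### A. The Network

In this section, set

$$m=4\lceil\sqrt{\log N}\rceil,\qquad k=\Big\lfloor\frac{\log\log N}{4\log\log\log N}\Big\rfloor.$$

Let $\Gamma$ be a bipartite $q$-regular graph with sides 0 and 1, where $q=\Theta(\log^2N)$. We require girth more than $6m$, at most $q^{O(m)}$ vertices, and all nontrivial eigenvalues at most $2\sqrt q$ in absolute value. Such graphs exist [22].

The network $G_i$ has $t_i$ *terminals*, a collection of demands between terminals, and $b_i$ *base links*. Every demand will have distance $\ell_i=(12m-5)^i$. The network $G_0$ is one base link with one demand between its two ends.

To build $G_i$, assign to each terminal $a$ of $G_{i-1}$ a vector $c_a\in\{\pm1\}^d$ such that $|\langle c_a,c_{a'}\rangle|\le d/2$ for $a\ne a'$. Random vectors achieve this with $d=O(\log t_{i-1})$. Let $U=\mathbb Z_{6m}^{2d}$. Give each edge $uv$ of $\Gamma$ an offset $o_{uv}=-o_{vu}\in U$, chosen below.

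Take a copy of $G_{i-1}$ for each $(u,x)\in V(\Gamma)\times U$. For every neighbor $v$ of $u$ and every terminal $a$, add a *connector* with label $a$. This is a path of $5\ell_{i-1}$ links from $a$ in copy $(u,x)$ to $a$ in copy

$$\begin{cases}(v,\;x+o_{uv}+(c_a,0)),&u\text{ on side }0\\ (v,\;x+o_{uv}+(0,c_a)),&u\text{ on side }1.\end{cases}$$

We call this direction *forward*.

Consider a demand $(a,b)$ of $G_{i-1}$, a starting copy $(u,x)$ on side 0, and a walk of $2m-1$ steps in $\Gamma$ from $u$. This triple defines an *itinerary* through $2m$ copies. The itinerary crosses the first copy from $a$ to $b$ and takes the forward connector with label $b$. It crosses the second copy from $b$ to $a$, takes the forward connector with label $a$, and continues in this way.

Divide each side of $\Gamma$ into $24m$ nearly equal classes. At least half of all walks are nonbacktracking. Hence there are classes $C_0,C_1$ such that a fraction at least $1/(2(24m)^2)$ of the triples have a nonbacktracking walk from $C_0$ to $C_1$. Each such triple gives a demand of $G_i$ between the ends of its itinerary. The terminals of $G_i$ are the terminals of the copies over $C_0\cup C_1$.

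*Size.* At most a fraction $1/(12m)$ of the copies supply terminals. By induction, $t_i\ell_i\le2b_i$. The new connectors therefore have at most $10qb_i$ links in total, and

$$|E(G_k)|\le(1+10qk)\,b_k.\tag{6}$$

The instance sizes $N_i$ satisfy $\log N_i\le O(\log m)\log N_{i-1}+O(m\log q)$. Hence $\log N_k\le(\log N)^{3/4+o(1)}$, and in particular $N_k\le N$.

*Offsets.* Choose the offsets independently and uniformly. The graph joining $(u,x)$ to $(v,x+o_{uv})$ has an adjacency operator that splits over the characters $\chi$ of $U$. The trivial character gives the adjacency matrix of $\Gamma$. Any other character gives a matrix with entries $\chi(o_{uv})$. This is a sum of independent, mean-zero Hermitian matrices whose squares add up to $qI$. By the matrix Hoeffding inequality [23], its norm exceeds $z$ with probability at most $2|V(\Gamma)|e^{-z^2/(8q)}$. Fix offsets for which all these norms are $O(\sqrt{q\log N})$.

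Now fix $(a,b)$ and choose the starting copy and the walk uniformly, without restrictions. The copies in the $m$ odd positions of the itinerary form a Markov chain on side 0. A transition consists of two steps in the graph above and a translation by $(c_b,c_a)$. The uniform distribution is stationary. For large $N$, the transition operator has norm at most $\delta=2^{-13}$ on functions of mean zero.

### B. Short Paths and Their Timing

The unique path of $G_0$ is *good*. A simple path for a demand of $G_i$ is *good* if it uses exactly the connectors of its itinerary, and at least $m/2$ of its $m$ subpaths in odd positions are good in their copies.

*Lemma 7:* Every demand of $G_i$ has distance $\ell_i$. For $i\ge1$, a simple path for it that is not good has length at least $\ell_i+(m/2)^{i-1}$.

*Proof:* We use induction on $i$. Following the itinerary gives length $\ell_i$. Consider any simple path for the demand, and let $n$ be its number of connectors. If $n>4m$, its length exceeds $\ell_i+\ell_{i-1}$. Assume therefore that $n\le4m$.

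The path and the reversed itinerary project to a closed walk in $\Gamma$ that is shorter than the girth, so their offsets cancel. Their sums of code vectors thus agree modulo $6m$. Each coordinate differs by less than $6m$, so the sums agree over the integers.

Call a connector traversal *regular* if it is forward and has label $b$ when leaving side 0, or label $a$ when leaving side 1. Let $j$ traversals be irregular. Take inner products with $(c_b,c_a)/d$. A regular traversal contributes 1 and an irregular one at most $1/2$. Hence $n-j/2\ge2m-1$.

The connectors divide the path into $n+1$ subpaths within copies. A subpath that is not next to an irregular traversal joins $a$ and $b$. The length is therefore at least

$$(5n+n+1-2j)\,\ell_{i-1}\ge\ell_i+j\,\ell_{i-1}.$$

Since $\ell_{i-1}\ge(m/2)^{i-1}$, this settles the case $j\ge1$. If $j=0$, then $n=2m-1$, and the girth forces the connectors of the itinerary. If such a path is not good, then $i\ge2$ and more than $m/2$ of its subpaths have excess at least $(m/2)^{i-2}$ each. ■

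Fix a finite set of active slots for each link. A *timed path* crosses its links in strictly increasing active slots. Its *span* is the interval from the first of these slots to the last. Let $\gamma=\delta m/8$.

*Lemma 8:* Suppose the base links of $G_i$ have $A$ active slots on average. Then we can mark at most $A/\gamma^i$ slots so that the following holds for every interval $J$ without marks. The fraction of demands that have a good timed path with span in $J$ is at most $\eta_i=m^{6i}2^{-m}$.

*Proof:* For $i=0$, mark the active slots. For $i\ge1$, apply the lemma to each of the $n$ copies on side 0, and call the resulting marks *local*. There are at most $2nA/\gamma^{i-1}$ local marks. Sort them by time and mark the slot of every $\lceil2\gamma n\rceil$th one. This uses at most $A/\gamma^i$ marks, and an interval $J$ without marks contains at most $2\gamma n$ local marks.

Choose a uniformly random triple, without the restrictions on its walk. Call an odd position *easy* if, in its copy, the demand $(a,b)$ has a good timed path whose span lies in $J$ and avoids the copy's local marks. A copy with $r$ local marks in $J$ is easy for at most a fraction $(r+1)\eta_{i-1}$ of the demands. The copy at any given position is uniform and independent of $(a,b)$. Thus some position is easy with probability at most $m(2\gamma+1)\eta_{i-1}$.

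Next, call the slot of every $\lceil\delta n\rceil$th local mark in $J$ a *separator*. There are at most $m/4$ separators. They divide the rest of $J$ into at most $m/4+1$ intervals. Let $S_p$ be the set of copies with a local mark in the $p$th interval. Then $|S_p|\le\delta n$.

Suppose the triple is a demand with no easy position and with a good timed path in $J$. At least $m/2$ of its odd subpaths have a span that contains a local mark of their copy. These spans are disjoint, so at least $m/4$ of them contain no separator. The corresponding copies lie, in order, in sets $S_{p_1},\ldots,S_{p_{m/4}}$ with $p_1\le\cdots\le p_{m/4}$.

There are at most $2^m$ choices of the positions and $2^{m/2}$ choices of the indices. Any positive power of the transition operator, restricted on both sides to sets of density at most $\delta$, has norm at most $2\delta$. Each choice therefore occurs with probability at most $(2\delta)^{m/4-1}$. The total is at most $2^{12-3m/2}\le2^{-m}$.

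Conditioning on the triple being a demand, the fraction in question is at most

$$2(24m)^2\big(m(2\gamma+1)\eta_{i-1}+2^{-m}\big)\le\eta_i.\qquad■$$

*Proof of Theorem 4:* Take $G_k$, with link set $E$ and $K$ unit demands, and give every link the curve $\sigma+y^\alpha$. Let $s$ and $\beta$ be the common values of $s_e$ and $\beta_e$, and let $P=\beta K\ell_k$. Choose $\sigma$ so large that $s\ge K$ and $\sigma|E|/P\ge\ell_k$. Set $D=\lceil\sigma|E|/P\rceil$. By Lemma 7, $\mathrm{Env}(D)=P$, and so $\sum_e\sigma_e/D\le\mathrm{Env}(D)$.

Consider a schedule of delay $D'$ and power at most $(1+2/\log N)P$. Erase loops from the walks that its data follows. Moving a unit of data across a link costs at least $\beta$, so the average path length is at most $(1+2/\log N)\ell_k$. By Lemma 7, no path is shorter than $\ell_k$, and a path that is not good has relative excess at least $1/(24^km)=(\log N)^{-1/2-o(1)}$. Hence only a fraction $o(1)$ of the data follows paths that are not good.

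By Markov's inequality, there is a slot such that at least half the data injected in it follows good paths, and the window of $D'$ slots starting with it uses energy at most $4D'P$. Apply Lemma 8 to the active slots in this window. Since $\eta_k=o(1)$, the window must contain a mark. The base links therefore have at least $\gamma^k$ active slots on average, and $\sigma b_k\gamma^k\le4D'P$. Using (6) and $D\le2\sigma|E|/P$, we obtain

$$\frac{D'}{D}\ge\frac{\gamma^k}{8(1+10qk)}=(\log N)^{\Omega(k)}.\qquad■$$

## VI. Conclusion

In an undirected network with buffers and sleep, every link can operate close to the convex envelope of its speed–power curve at the same time. When $\sigma_e/\mu_e$ is uniform, the tradeoff between power and delay reduces to a static routing problem, up to a factor $1+\varepsilon$ in power and $(\varepsilon^{-1}\log N)^{O(\log\log N)}$ in delay. For $\varepsilon=1/\log N$, the exponent in Theorem 1 is optimal up to a factor $O(\log\log\log N)$.

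The bounds are asymptotic, and we make no claim about their practical value on small networks. We do not know whether a polylogarithmic delay factor suffices for each constant $\varepsilon$. We also leave open the best dependence on $\nu$, and the effect of finite buffers and time-varying demands.
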